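\documentclass[runningheads,envcountsect,envcountsame]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,stmaryrd}

\spnewtheorem{fact}[theorem]{Fact}{\bfseries}{\itshape}

\renewcommand{\phi}{\varphi}
\newcommand{\Cu}{C_{\uparrow}}
\newcommand{\Cd}{C_{\downarrow}}
\newcommand{\Ku}{K_{\uparrow}}
\newcommand{\Kd}{K_{\downarrow}}
\newcommand{\Pre}{\mathit{Pre}}
\newcommand{\wPre}{\widetilde{\mathit{Pre}}}
\newcommand{\perf}{\mathrm{perf}}
\newcommand{\Conf}{\mathit{Conf}}
\newcommand{\env}{\mathit{env}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\rt}{\mathit{root}}
\newcommand{\MC}{\mathrm{MC}}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\Sys}{\mathcal{L}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\Until}{\mathsf{U}}
\newcommand{\Next}{\mathsf{X}}
\newcommand{\Release}{\mathsf{R}}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\step}[1]{\xrightarrow{#1}}

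\begin{document}

\title{On computing fixpoints beyond the guarded fragment, with a
  dichotomy for lossy channel systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{On computing fixpoints beyond the guarded fragment}
\institute{}
\maketitle

\begin{abstract}
Baier, Bertrand and Schnoebelen showed that a fixpoint term over a
well-quasi-order can be evaluated in any effective region algebra if its
least fixpoints are guarded upwards and its greatest fixpoints downwards.
We allow guards that point the wrong way. If the states are enumerable and
finite and cofinite sets are effectively regions, every such term denotes a
region that is computable in the limit. Conditions on the graph of the
term, with continuity of some of its operators, make membership decidable
or the region computable, at any alternation depth. For the modal
$\mu$-calculus on lossy channel systems with regular tests, these
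conditions are also necessary, once arbitrary tests may be attached to the
Boolean connectives of the formula.
\end{abstract}

\section{Introduction}

In \emph{regular model checking}, sets of states of an infinite system are
stored as automata, and a property is evaluated by iterating the fixpoint
equations that define it. In general nothing makes these iterations stop.
\emph{Well-structured} systems~\cite{ACJT00,FS01} are an exception: their
states carry a well-quasi-ordering (WQO), so an increasing sequence of
upward-closed sets is eventually constant.

Baier, Bertrand and Schnoebelen~\cite{BBS06} turned this observation into a
theorem on nested fixpoints. A term is \emph{guarded} if every
$\mu$-variable occurs under an upward closure or kernel, and every
$\nu$-variable under a downward one. They proved that, in an effective
algebra of regions, every guarded term denotes a computable region. On
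lossy channel systems (LCS's), the predecessor operator $\Pre$ contains an
upward closure and its dual $\wPre$ a downward kernel. The theorem
therefore covers reachability, safety, and many games.

Other natural properties have guards that point the wrong way. The simplest
is inevitability, which in the absence of deadlocks is
\[
  \forall\Diamond V \;=\; \mu X.\,V\cup\wPre(X).
\]
On LCS's, membership in this set is decidable~\cite{AJ96a}, but the set
itself is not computable~\cite{Mayr03}. For the nested property
$\exists\Box\Diamond V$, even membership is undecidable~\cite{AJ96b}. This
suggests that wrong-way guards must be kept out of nested terms. We show
that they need not be, and determine where they may occur.

\paragraph*{\bf Our contribution.}
We consider \emph{weakly guarded} terms, in which every bound variable
occurs under a guard of either direction. We assume an effective region
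algebra in which the states are enumerable and finite and cofinite sets are
effectively regions. Theorem~\ref{th-main} has three parts.
\begin{enumerate}
\item Every weakly guarded term denotes a region that is computable in the
  limit.
\item Membership is decidable for \emph{tame} terms. Tameness excludes two
  dual patterns from the graph of the term, and asks for continuity of the
  operators that lead to a wrong-way fixpoint.
\item The region is computable for \emph{shielded} terms. These are the
  tame terms whose root is separated from each wrong-way fixpoint by a
  guard of the direction which that fixpoint lacks.
\end{enumerate}
Guarded terms are shielded, and for them the extra assumption on the
algebra is not used. Part~3 thus contains the theorem of~\cite{BBS06}. The
extension is proper: on LCS's with tests, the shielded formula
$\forall\Next\exists\Box V$ is equivalent to no guarded term over the usual
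operators (Proposition~\ref{prop-strict}).

For the modal $\mu$-calculus on LCS's with regular tests, the conditions
are exact in the following sense (Theorem~\ref{th-dichotomy}). Fix a
formula, and let the input attach tests to its Boolean connectives. Then
model checking is decidable if the formula is tame, and Turing-equivalent
to the halting problem otherwise. The denoted sets are computable if and
only if the formula is shielded. We also show that, on a given LCS, every
modal formula keeps its value when the channels are bounded by a large
enough capacity, and we give a decidability criterion for parity games on
LCS's.

\paragraph*{\bf Related work.}
The closest results are the theorem of~\cite{BBS06} and its journal
version~\cite{BS13}. They subsume the computability of the
$\exists\Until,\exists\Next$ fragment of CTL, due to Ku\v{c}era and
Schnoebelen~\cite{KS06}. Finite convergence also underlies later work on
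stochastic channel games~\cite{BS12,SNLA24}. Outside the guarded fragment,
the results we know of concern particular properties or logics:
inevitability~\cite{AJ96a,ACJT00,FS01}, temporal logics on lossy counter
systems~\cite{BM99,Sch10}, and games in which only one player loses
messages, where safety is decidable and weak parity is not~\cite{ABO08}.
Parity games on single-sided vector addition systems are
decidable~\cite{AMSS13}. That result depends on the additivity of counter
updates and is incomparable with ours.

Several ideas are borrowed. Signatures for parity games come
from~\cite{EJ91,Wal01}. WQO's have been used to make strategies finite in
energy games~\cite{CRR14}. Our two-sided truncations resemble the
``expand, enlarge and check'' scheme~\cite{GRV06}. K\"onig's lemma is used
much as in the decision procedure for inevitability and in the study of
continuous $\mu$-calculus formulas~\cite{FV18}. The lower bounds start from
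a construction of Mayr~\cite{Mayr03}.

\section{A tame mu-calculus}
\label{sec-calculus}

Fix a WQO $(W,\sqsubseteq)$ and write $\overline V$ for $W\setminus V$. The
upward and downward \emph{closures} of $V\subseteq W$ are $\Cu(V)$ and
$\Cd(V)$. Its upward and downward \emph{kernels} are
$\Ku(V)=\overline{\Cd(\overline V)}$ and
$\Kd(V)=\overline{\Cu(\overline V)}$. We use three standard properties.

\begin{fact}
\label{fact-wqo}
In a WQO, increasing sequences of upward-closed sets are eventually
constant, and every set $S$ has a finite \emph{basis}, that is, a finite
$B\subseteq S$ with $S\subseteq\Cu(B)$. The intersection of two WQO's on
the same set is a WQO.
\end{fact}

\paragraph*{\bf Region algebras.}
An \emph{operator} is a monotonic map $o:(2^W)^k\to2^W$ with $k\geq0$. Its
\emph{dual} maps $(V_1,\dots,V_k)$ to the complement of
$o(\overline{V_1},\dots,\overline{V_k})$. We call $o$ \emph{finitary} (or
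Scott-continuous) if, whenever $w\in o(V_1,\dots,V_k)$, there are finite
sets $V'_i\subseteq V_i$ with $w\in o(V'_1,\dots,V'_k)$. We call it
\emph{cofinitary} if its dual is finitary. An operator is \emph{local} if,
for each $w$, whether $w\in o(V_1,\dots,V_k)$ depends only on the
restrictions of the $V_i$ to some finite set. Local operators are both
finitary and cofinitary.

As in~\cite{BBS06}, let $O$ be a family of operators that includes
$\emptyset$, $W$, $\Cu$, $\Cd$, $\Ku$ and $\Kd$. The \emph{region algebra}
$\Reg$ is the least family of sets closed under $O$. It is \emph{effective}
if regions and elements of $W$ have finite encodings on which the
operators, membership and equality are computable. We say that it
\emph{has finite sets} if, moreover, $W$ can be enumerated and, for every
finite $F\subseteq W$, both $F$ and $\overline F$ are regions computable
from a list of the elements of $F$.

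\paragraph*{\bf Terms and their graphs.}
Terms are given by
\[
  \phi ::= o(\phi_1,\dots,\phi_k)\;\mid\;X\;\mid\;\mu X.\phi\;\mid\;\nu X.\phi .
\]
Distinct binders bind distinct variables, and no variable is both free and
bound. An \emph{environment} $\env$ maps variables to subsets of $W$; it is
a \emph{region-environment} if these subsets are regions. The value
$\sem{\phi}_\env\subseteq W$ is defined as usual, with $\mu$ and $\nu$
denoting least and greatest fixpoints.

The \emph{dual} of a term is obtained by exchanging $\mu$ with $\nu$ and
dualising every operator. In the complemented environment it denotes the
complement. Those statements below that do not mention regions hold for
arbitrary operators, so they can be dualised whether or not $O$ is closed
under duals.

The \emph{graph} of $\phi$ is its syntax tree, with edges directed away
from the root, plus a back edge from each occurrence of a bound variable to
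its binder. Paths may repeat nodes, and a \emph{cycle} is a closed path of
positive length. A path can enter the subtree of a node only through that
node. Every cycle has a top node, which is an ancestor of all its other
nodes and is a binder. According to this binder, we speak of a
\emph{$\mu$-cycle} or a \emph{$\nu$-cycle}.

Nodes labelled $\Cu$ or $\Ku$ are \emph{up-guards}, and nodes labelled
$\Cd$ or $\Kd$ are \emph{down-guards}. A path is \emph{$\uparrow$-free} if
none of its nodes is an up-guard, and \emph{$\downarrow$-free} if none is a
down-guard. A binder $\mu X$ is \emph{loose} if the tree path from it to
some occurrence of $X$ is $\uparrow$-free. Equivalently, it is the top of
an $\uparrow$-free cycle. Dually, $\nu X$ is loose if it is the top of a
$\downarrow$-free cycle. The \emph{guarded} terms of~\cite{BBS06} are the
terms without loose binders.

\begin{definition}[Tame and shielded terms]
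\label{def-tame}
Let $E_\mu$ be the set of nodes of $\phi$ from which an $\uparrow$-free
path, possibly of length $0$, leads to a loose $\mu$-binder. Let $E_\nu$ be
the set of nodes from which a $\downarrow$-free path leads to a loose
$\nu$-binder. The term $\phi$ is
\begin{enumerate}
\item \emph{weakly guarded} if every cycle contains a guard, that is, some
  guard lies between each occurrence of a bound variable and its binder;
\item \emph{$\mu$-tame} if $E_\mu$ contains no $\nu$-cycle, and every
  operator node with an argument in $E_\mu$ is finitary;
\item \emph{$\nu$-tame} if $E_\nu$ contains no $\mu$-cycle, and every
  operator node with an argument in $E_\nu$ is cofinitary;
\item \emph{tame} if it is weakly guarded, $\mu$-tame and $\nu$-tame;
\item \emph{shielded} if it is tame and its root is not in
  $E_\mu\cup E_\nu$.
\end{enumerate}
\end{definition}

A guarded term has $E_\mu=E_\nu=\emptyset$, so it is shielded whatever its
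operators are.

\paragraph*{\bf The evaluation game.}
Given $\phi$ and $\env$, Eve and Adam play from positions $(n,w)$, where
$n$ is a node and $w\in W$.
\begin{itemize}
\item If $n$ is a free variable $X$, the play ends, and Eve wins iff
  $w\in\env(X)$.
\item If $n$ is a binder or a bound variable, the play moves to $(n',w)$,
  where $n'$ is the only successor of $n$.
\item If $n$ is an operator $o$ with arguments $n_1,\dots,n_k$, Eve moves
  to a position $(n,V_1,\dots,V_k)$ such that $w\in o(V_1,\dots,V_k)$. Adam
  then moves to some $(n_i,v)$ with $v\in V_i$.
\end{itemize}
A player who cannot move loses. Eve wins an infinite play if the nodes
visited infinitely often form a $\nu$-cycle. This is a parity condition
with finitely many priorities. Let $\val(n)$ be the set of all $w$ such
that Eve wins from $(n,w)$.

\begin{fact}[Adequacy~\cite{EJ91,GTW02}]
\label{fact-adequacy}
The set $\val(n)$ is the value of the subterm $n$ when each variable bound
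above $n$ is interpreted by $\val$ of its binder. In particular
$\val(\rt)=\sem{\phi}_\env$. The sets $\val(n)$ do not change if Eve must
choose finite sets at finitary operators.
\end{fact}

This is the adequacy theorem of the modal $\mu$-calculus, applied to the
following Kripke structure (see also~\cite{BKMP19}). Its states are the
elements of $W$ and the tuples of subsets of $W$. There is an $o$-edge from
$w$ to each tuple that Eve may choose, and an $i$-edge from a tuple to each
element of its $i$-th component. In both versions of the game,
$o(\phi_1,\dots,\phi_k)$ agrees on $W$ with
$\langle o\rangle\bigwedge_i[i]\phi_i$.

To \emph{cut} the game at a node $n$ is to make every position $(n,w)$
terminal, won by Eve iff $w\in\val(n)$. Cutting changes no winner, because
the game is determined and a winning strategy only meets positions that its
player wins. We also need the existence of signatures.

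\begin{fact}[Signatures~\cite{EJ91,Wal01}]
\label{fact-sig}
In a parity game with finitely many priorities, on an arbitrary arena,
there is a map $s$ from Eve's winning region to a well-ordered set with the
following property. Every positional strategy that always moves to a
winning successor of least $s$-value is winning from the whole winning
region.
\end{fact}

\paragraph*{\bf Truncating the guards.}
For a finite $F\subseteq W$ and a guard $g$, define two operators:
\begin{align*}
 g^-_F(V)&=\Cu(F\cap g(V)), & g^+_F(V)&=\overline F\cup g(V)
   &&\text{if $g$ is an up-guard,}\\
 g^-_F(V)&=F\cap g(V), & g^+_F(V)&=\Kd(\overline F\cup g(V))
   &&\text{if $g$ is a down-guard.}
\end{align*}
In both cases $g^-_F(V)\subseteq g(V)\subseteq g^+_F(V)$. Each of these
operators depends only on $F\cap g(V)$, so its range is finite. Duality
exchanges the superscripts $-$ and $+$.

Call a guard of $\phi$ \emph{critical} if it is a down-guard in $E_\mu$ or
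an up-guard in $E_\nu$. Relabelling the critical guards gives three terms
with the same graph as $\phi$:
\begin{itemize}
\item $\phi^-_F$ uses $g^-_F$ at every critical guard $g$;
\item $\phi^+_F$ uses $g^+_F$ at every critical guard $g$;
\item $\phi^0_F$ uses $g^-_F$ at critical up-guards and $g^+_F$ at critical
  down-guards.
\end{itemize}
By monotonicity,
\begin{equation}
\label{eq-sandwich}
 \sem{\phi^-_F}_\env\;\subseteq\;\sem{\phi}_\env\;\subseteq\;\sem{\phi^+_F}_\env .
\end{equation}
These terms can be evaluated thanks to the following variant of the finite
convergence lemma of~\cite{BBS06}.

\begin{lemma}[Finite convergence]
\label{lem-conv}
Suppose that every free occurrence of $X$ in $\psi$ lies below an up-guard
or below a unary operator with finite range. Then the sequence
$M_0=\emptyset$, $M_{i+1}=\sem{\psi}_{\env[X:=M_i]}$ is eventually equal to
$\sem{\mu X.\psi}_\env$. The dual statement holds for $\nu X.\psi$.
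\end{lemma}
\begin{proof}
Let $\val_i$ refer to the game for $\psi$ and $\env[X:=M_i]$. The $M_i$
increase with $i$, and hence so does $\val_i(n)$ for every node $n$. Let
$S$ be the set of nodes that carry an up-guard or a unary operator with
finite range. For $n\in S$, the sets $\val_i(n)$ are all upward-closed, or
all belong to one finite family. So they are eventually constant.

Cut each of these games at the nodes of $S$. No occurrence of $X$ can then
be reached from the root, so the part of the game reachable from the root
is the same for all large $i$. Thus $M_{i+1}=\val_i(\rt)$ is eventually
constant. Its final value is a fixpoint, and it is contained in the least
one, as every $M_i$ is.
\qed
\end{proof}

\begin{lemma}[Truncations are computable]
\label{lem-trunc}
Let $\Reg$ be effective with finite sets, $\phi$ weakly guarded, and $\env$
a region-environment. The values of $\phi^-_F$, $\phi^0_F$ and $\phi^+_F$
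are regions, computable from $\phi$, $F$ and $\env$.
\end{lemma}
\begin{proof}
For a region $V$, the set $F\cap g(V)$ is found by membership tests. Hence
$g^-_F(V)$ and $g^+_F(V)$ are computable regions.

Consider the tree path from a binder $\mu X$ of $\phi$ to an occurrence of
$X$. If it contains an up-guard, then after relabelling that node is still
an up-guard or has finite range. Otherwise the binder is loose and the
whole path lies in $E_\mu$. By weak guardedness the path contains a
down-guard, which is critical and so has finite range after relabelling.
Therefore Lemma~\ref{lem-conv} applies to every $\mu$-binder of the three
terms and, dually, to every $\nu$-binder.

We conclude by induction on subterms, for all region-environments at once.
At a binder, the successive approximants are computable regions by the
induction hypothesis, and the equality test detects when they stabilise.
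\qed
\end{proof}

\paragraph*{\bf Finite bases for winning strategies.}
It remains to show that the truncations converge to $\phi$. The key point
is that Eve needs only finitely many moves at each up-guard, whichever
fixpoints surround it.

\begin{lemma}[Finite basis]
\label{lem-basis}
For every term and environment, Eve has a positional strategy $\tau$ that
wins from $(n,w)$ whenever $w\in\val(n)$, and such that:
\begin{enumerate}
\item at finitary operators, $\tau$ chooses finite sets;
\item each up-guard $n$ has a finite set $B_n\subseteq\val(n)$ such that,
  for every $w\in\val(n)$, some $b\in B_n$ satisfies $b\sqsubseteq w$ and
  $\tau(n,w)=\tau(n,b)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Work in the game where Eve must choose finite sets at finitary operators,
and take $s$ from Fact~\ref{fact-sig}. Call a move \emph{optimal} if it
leads to a winning successor of least $s$-value.

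Let $n$ be an up-guard $g$. For $w\in\val(n)$, let $h(w)$ be the $s$-value
of an optimal move from $(n,w)$. Order $\val(n)$ by
\[
 v\preceq w \quad\text{iff}\quad v\sqsubseteq w\ \text{ and }\ h(v)\leq h(w).
\]
This is the intersection of two WQO's, so $\val(n)$ has a finite basis
$B_n$ for $\preceq$.

For $b\in B_n$, let $\tau(n,b)$ be any optimal move. For any other
$w\in\val(n)$, pick $b\in B_n$ with $b\preceq w$, and put
$\tau(n,w)=\tau(n,b)$. Write this move as $(n,V)$. It is legal from
$(n,w)$, because $b\in g(V)$ and $g(V)$ is upward-closed. It leads to a
winning position of $s$-value $h(b)\leq h(w)$, so it is optimal from
$(n,w)$ too.

At all other winning positions choose any optimal move. Then $\tau$ is
winning by Fact~\ref{fact-sig}. It also wins the unrestricted game, where
Adam's options against it are the same.
\qed
\end{proof}

Below, ``for all large $F$'' means ``for all finite $F$ that contain some
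fixed finite set''.

\begin{lemma}[Cutoff]
\label{lem-cutoff}
Let $\phi$ be any term and $\env$ any environment. For all large $F$, the
value $\sem{\phi}_\env$ is unchanged if any of the up-guards $g$ are
replaced by $g^-_F$ and any of the down-guards $g$ by $g^+_F$.
\end{lemma}
\begin{proof}
Let $\phi'$ be obtained by replacing all the up-guards in this way, and
$\phi''$ by replacing all the down-guards. Every term in the statement has
its value between $\sem{\phi'}_\env$ and $\sem{\phi''}_\env$. By duality it
suffices to prove $\sem{\phi}_\env\subseteq\sem{\phi'}_\env$ for all large
$F$.

Take $\tau$ from Lemma~\ref{lem-basis} and let $F$ contain every $B_n$. The
games for $\phi$ and $\phi'$ differ only in which moves Eve may make at
up-guards. Let $n$ be an up-guard $g$, let $w\in\val(n)$, and let
$\tau(n,w)=\tau(n,b)=(n,V)$ with $b\in B_n$ and $b\sqsubseteq w$. Then
$b\in F\cap g(V)$, so $w\in g^-_F(V)$. Hence $\tau$ remains legal, and thus
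winning, in the game for $\phi'$.
\qed
\end{proof}

Lemma~\ref{lem-cutoff} gives no way to recognise a large enough $F$. For
that we use~\eqref{eq-sandwich}, and we must show that Eve can also
tolerate the truncation of critical down-guards.

\begin{lemma}[Finite witnesses]
\label{lem-witness}
Let $\phi$ be $\mu$-tame.
\begin{enumerate}
\item Each $w\in\sem{\phi}_\env$ belongs to $\sem{\phi^-_F}_\env$ for all
  large $F$.
\item If $\rt\notin E_\mu$, then $\sem{\phi^-_F}_\env=\sem{\phi}_\env$ for
  all large $F$.
\end{enumerate}
Dually, let $\phi$ be $\nu$-tame. Each $w\notin\sem{\phi}_\env$ lies
outside $\sem{\phi^+_F}_\env$ for all large $F$, and if $\rt\notin E_\nu$
then $\sem{\phi^+_F}_\env=\sem{\phi}_\env$ for all large $F$.
\end{lemma}
\begin{proof}
Put $I=\{w\}$ in case~1 and $I=\sem{\phi}_\env$ in case~2. Take $\tau$ from
Lemma~\ref{lem-basis}, and consider the plays that start in
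$\{\rt\}\times I$ and follow $\tau$. Let $P$ be the set of positions
$(n,v)$ with $n\in E_\mu$ that occur in these plays. We claim that $P$ is
finite.

First, these plays enter $E_\mu$ at finitely many positions. A play can
start in $E_\mu$ only in case~1, where $I$ is a singleton. Otherwise it
enters along an edge $m\to n$ with $m\notin E_\mu$ and $n\in E_\mu$. By the
definition of $E_\mu$, the node $m$ is an up-guard. It is finitary because
its argument is in $E_\mu$. So Eve's move at $m$ is one of the finitely
many moves $\tau(m,b)$ with $b\in B_m$, and each of them leaves Adam
finitely many choices.

Next, fix an entry position. Consider the tree of finite plays from it that
follow $\tau$ and stay in $E_\mu$. This tree is finitely branching, since
an operator with an argument in $E_\mu$ is finitary and $\tau$ chooses
finite sets there. An infinite branch would be a play won by Eve, and would
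give a $\nu$-cycle inside $E_\mu$. There is no such cycle, so the tree is
finite by K\"onig's lemma. The claim follows.

Now let $F$ contain every $B_n$, and every $v$ such that $(n,v)\in P$ for
some $n$. We check that $\tau$ is legal in the game for $\phi^-_F$ along
all the plays considered. At critical up-guards this was shown in the proof
of Lemma~\ref{lem-cutoff}. At a critical down-guard $n$, labelled $g$, the
current position $(n,v)$ belongs to $P$. If $\tau(n,v)=(n,V)$, then
$v\in F\cap g(V)=g^-_F(V)$. Hence $I\subseteq\sem{\phi^-_F}_\env$. In
case~2 the reverse inclusion is~\eqref{eq-sandwich}.
\qed
\end{proof}

\paragraph*{\bf Regions with tame fixpoints.}
The main theorem now follows by letting $F$ grow.

\begin{theorem}
\label{th-main}
Let $\Reg$ be an effective region algebra with finite sets, $\phi$ a weakly
guarded term, and $\env$ a region-environment.
\begin{enumerate}
\item $\sem{\phi}_\env$ is a region. It is \emph{computable in the limit}:
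  one can compute a sequence of regions that is eventually equal to it.
\item If $\phi$ is $\mu$-tame, membership in $\sem{\phi}_\env$ is
  semi-decidable. If $\phi$ is $\nu$-tame, non-membership is
  semi-decidable. So membership is decidable if $\phi$ is tame.
\item If $\phi$ is shielded, the region $\sem{\phi}_\env$ is computable.
\end{enumerate}
The procedures are uniform in $\phi$, $\env$ and the algorithms for $\Reg$.
If $\phi$ is guarded, $\Reg$ need not have finite sets.
\end{theorem}
\begin{proof}
Let $F_i$ consist of the first $i$ elements in the enumeration of $W$. By
Lemma~\ref{lem-trunc}, we can compute the values $R^-_i$, $R^0_i$ and
$R^+_i$ of $\phi^-_{F_i}$, $\phi^0_{F_i}$ and $\phi^+_{F_i}$.

By Lemma~\ref{lem-cutoff}, $R^0_i=\sem{\phi}_\env$ for all large $i$. This
proves part~1.

By~\eqref{eq-sandwich} and Lemma~\ref{lem-witness}, we have
$\sem{\phi}_\env=\bigcup_iR^-_i$ if $\phi$ is $\mu$-tame, and
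$\sem{\phi}_\env=\bigcap_iR^+_i$ if $\phi$ is $\nu$-tame. This proves
part~2.

For part~3, search for an $i$ with $R^-_i=R^+_i$. One exists by
Lemma~\ref{lem-witness}, and for any such $i$ the common value is
$\sem{\phi}_\env$ by~\eqref{eq-sandwich}.

Finally, a guarded term has no critical guards. Its truncations are the
term itself, and the proof of Lemma~\ref{lem-trunc} then uses no finite
sets.
\qed
\end{proof}

\begin{corollary}[Decidability for tame terms]
In an effective region algebra with finite sets, the following problems are
decidable for closed tame terms $\phi$:
\begin{description}
\item[Model checking:] whether $w\in\sem{\phi}$;
\item[Satisfiability:] whether $\sem{\phi}\neq\emptyset$, provided
  $\rt\notin E_\nu$;
\item[Universality:] whether $\sem{\phi}=W$, provided $\rt\notin E_\mu$.
\end{description}
\end{corollary}
\begin{proof}
For satisfiability, search for an $i$ with $R^-_i\neq\emptyset$ or
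$R^+_i=\emptyset$. Lemma~\ref{lem-witness} shows that the search ends.
Universality is symmetric.
\qed
\end{proof}

In particular, model checking is decidable for the mirror image of the
guarded fragment. Suppose that all operators of $\phi$ are local, that
every $\mu$-variable is guarded \emph{downwards}, and that every
$\nu$-variable is guarded \emph{upwards}. Every $\nu$-cycle then contains
an up-guard, so it is not contained in $E_\mu$, and dually. Hence $\phi$ is
tame, whatever its alternation depth.

\section{Verification of lossy channel systems}
\label{sec-lcs}

\subsection{Channel systems and modal terms}

We use the channel systems with regular tests of~\cite{BBS06}, called GLCS's
there. A system $\Sys$ has finitely many locations, channels, messages and
rules $p\step{G:\mathit{op}}q$. Here $G$ is a regular test on the channel
contents. The operation $\mathit{op}$ appends a message to a channel,
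removes a given message from the head of a channel, or is the idle action
$\surd$. We omit trivial tests, and we allow deadlocks.

A \emph{configuration} consists of a location and a word for each channel.
The set $\Conf$ of configurations is ordered by equality of locations and
the subword ordering on each channel. This is a WQO by Higman's lemma. A
\emph{perfect step} fires a rule whose test holds. A \emph{step} is a
perfect step followed by a move to any smaller or equal configuration.
Write $\Pre_\perf$ and $\Pre$ for the corresponding predecessor operators,
and $\wPre_\perf$ and $\wPre$ for their duals. Then
\begin{equation}
\label{eq-pre}
 \Pre(V)=\Pre_\perf(\Cu(V)),\qquad \wPre(V)=\wPre_\perf(\Kd(V)).
\end{equation}

The regions are the regular sets, that is, finite unions of products of a
location with one regular language per channel. With $\cup$, $\cap$, the
four guards, $\Pre_\perf$ and $\wPre_\perf$, they form an effective region
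algebra, uniformly in $\Sys$~\cite{BBS06}. It clearly has finite sets. The
same holds with the operators $\Pre_\perf[\delta]$ and
$\wPre_\perf[\delta]$ for a single rule $\delta$. A configuration has
finitely many perfect successors and finitely many smaller configurations.
So all these operators are local, except for $\Cd$ and $\Ku$.

A \emph{modal term} is a closed term built from regions, $\cup$, $\cap$,
fixpoints, and the \emph{modalities} $\Pre$ and $\wPre$, in which every
cycle contains a modality. Every formula of the modal $\mu$-calculus can be
effectively put in this form~\cite{Koz83}. Reading the modalities
through~\eqref{eq-pre}, a modal term is weakly guarded and has only local
operators. Definition~\ref{def-tame} then says that a modal term is
\begin{itemize}
\item $\mu$-tame iff no $\Pre$-free path leads from a $\Pre$-free
  $\nu$-cycle to a $\Pre$-free $\mu$-cycle;
\item $\nu$-tame iff no $\wPre$-free path leads from a $\wPre$-free
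  $\mu$-cycle to a $\wPre$-free $\nu$-cycle.
\end{itemize}
The simplest violations are $\forall\Box\forall\Diamond V$ and
$\exists\Diamond\exists\Box V$, respectively.

\subsection{Model checking beyond guarded formulas}

\paragraph*{\bf The whole modal $\mu$-calculus.}
Let $\Sys_{\leq k}$ be the transition system obtained from $\Sys$ by
keeping only the steps whose target holds at most $k$ messages.

\begin{corollary}
\label{cor-capacity}
For every GLCS $\Sys$ and modal term $\phi$, the value of $\phi$ in $\Sys$
is regular, and equals its value in $\Sys_{\leq k}$ for all large $k$.
Model checking the modal $\mu$-calculus on GLCS's is in $\Delta^0_2$.
\end{corollary}
\begin{proof}
The set $F$ of configurations with at most $k$ messages is finite and
downward-closed. Hence $\Cu(F\cap\Cu(V))=\Cu(F\cap V)$ and, dually,
$\Kd(\overline F\cup\Kd(V))=\Kd(\overline F\cup V)$. Replacing all guards
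as in Lemma~\ref{lem-cutoff} therefore turns $\Pre(V)$ into
$\Pre(F\cap V)$, and $\wPre(V)$ into $\wPre(\overline F\cup V)$. These are
the modalities of $\Sys_{\leq k}$. The other claims follow from
Theorem~\ref{th-main}(1), since a predicate computable in the limit is
$\Delta^0_2$.
\qed
\end{proof}

\paragraph*{\bf CTL.}
Consider CTL formulas in negation normal form, with regions as atoms and
$\Release$ as the dual of $\Until$.

\begin{corollary}
\label{cor-ctl}
Model checking on GLCS's is decidable for the CTL formulas in which
\begin{enumerate}
\item every $\forall\Until$ in the scope of a $\forall\Release$ is
  separated from it by an $\exists\Next$, and
\item every $\exists\Release$ in the scope of an $\exists\Until$ is
  separated from it by a $\forall\Next$.
\end{enumerate}
If, moreover, every $\forall\Until$ is in the scope of an $\exists\Next$
and every $\exists\Release$ in the scope of a $\forall\Next$, the set of
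satisfying configurations is computable.
\end{corollary}
\begin{proof}
In the usual fixpoint translation, $\exists\Until$ and $\forall\Until$ give
$\mu$-cycles through $\Pre$ and $\wPre$ respectively. Likewise
$\exists\Release$ and $\forall\Release$ give $\nu$-cycles through $\Pre$
and $\wPre$. There are no other cycles. A path that passes through an
$\exists\Next$ meets a $\Pre$, and one that passes through a $\forall\Next$
meets a $\wPre$. So the translation is tame under the first two conditions,
and shielded under all of them.
\qed
\end{proof}

The fragment of~\cite{KS06} is the case where $\forall\Until$ and
$\exists\Release$ do not occur at all.

\paragraph*{\bf Alternating fixpoints.}
A wrong-way fixpoint may also depend on outer variables. An example is
\[
 \nu Y.\,\Pre\Bigl(\mu X.\,\Pre(X)\cup
   \bigl[R\cap\wPre\bigl(\mu Z.\,(V\cap Y)\cup\wPre(Z)\bigr)\bigr]\Bigr).
\]
On a system without deadlocks, this says that a supervisor can repeat the
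following forever: steer the system into $R$, release it, and take control
again at a visit to $V$ that the system cannot avoid. Only $\mu Z$ is
loose. Every path from $\nu Y$ to $\mu Z$ meets the outer $\Pre$, so the
term is shielded and its value is computable.

\subsection{Necessity of the conditions}

A \emph{shape} is a modal term whose constants are left unspecified. An
\emph{instance} of a shape over $\Sys$ is obtained by choosing regions for
the constants and rewriting the Boolean nodes as follows:
\[
 \psi_1\cup\psi_2\;\leadsto\;(P_1\cap\psi_1)\cup(P_2\cap\psi_2),\qquad
 \psi_1\cap\psi_2\;\leadsto\;(P_1\cup\psi_1)\cap(P_2\cup\psi_2).
\]
The regions $P_1,P_2$ are chosen separately at each node, and trivial
choices give back the original term. The rewriting has no effect on the
conditions of Definition~\ref{def-tame}. For a shape $\phi$, let
$\MC(\phi)$ be the following problem: given a GLCS, an instance $\phi'$ of
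$\phi$ and a configuration $\sigma$, decide whether $\sigma\in\sem{\phi'}$.

We need a version of Mayr's construction~\cite{Mayr03}, which we prove for
completeness.

\begin{lemma}
\label{lem-mayr}
From a deterministic two-counter machine $M$ one can build a GLCS $\KK_M$
with a location $q_0$, four channels $b,t,c_1,c_2$ over a single message,
and only emptiness tests, such that:
\begin{enumerate}
\item if $M$ does not halt from zero counters, $\KK_M$ has no infinite run
  from any configuration;
\item if it halts, then for all large $k$ there is an infinite run from
  location $q_0$ with $k$ messages in $b$ and the other channels empty.
\end{enumerate}
\end{lemma}
\begin{proof}
The channels act as counters, and a unit is moved by a receive followed by
a send. From $q_0$ the system simulates $M$ on $c_1,c_2$. Before each
instruction it moves a unit from $b$ to $t$. An increment takes a further
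unit from $b$, and a decrement moves a unit to $t$. When $M$ halts, a reset
phase empties $c_1$, $c_2$ and $t$ into $b$, using emptiness tests, and
returns to $q_0$. If $M$ halts after $m$ instructions, the lossless run
with $k\geq2m$ is infinite.

Conversely, the total number of units, including a unit being moved, never
increases, and each loss decreases it. So an infinite run has a lossless
suffix. Every simulation phase is finite because it consumes $b$, and every
reset phase is finite. The suffix therefore contains a complete reset phase
followed by a complete simulation phase. The latter is an exact halting
computation of $M$ from zero counters.
\qed
\end{proof}

\begin{theorem}[Dichotomy]
\label{th-dichotomy}
Let $\phi$ be a shape.
\begin{enumerate}
\item $\MC(\phi)$ is r.e.\ iff $\phi$ is $\mu$-tame, and co-r.e.\ iff
  $\phi$ is $\nu$-tame. It is decidable if $\phi$ is tame, and
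  Turing-equivalent to the halting problem otherwise.
\item There is an algorithm that computes $\sem{\phi'}$, as a regular set,
  from a GLCS and an instance $\phi'$ of $\phi$ iff $\phi$ is shielded.
\end{enumerate}
\end{theorem}
\begin{proof}
The upper bounds are given by Theorem~\ref{th-main} and
Corollary~\ref{cor-capacity}. The dual of an instance is an instance of the
dual shape. Hence it suffices to prove two claims.
\begin{enumerate}
\item[(a)] If $\phi$ is not $\nu$-tame, the halting problem many-one
  reduces to $\MC(\phi)$.
\item[(b)] If $\rt\in E_\nu$, the values of the instances are not
  computable.
\end{enumerate}
We treat each modality as a single node. We use the ordinary evaluation
game, in which Eve chooses at $\cup$ and $\Pre$, and Adam at $\cap$ and
$\wPre$.

\smallskip\noindent\emph{Paths.}
For (a), take a $\wPre$-free $\mu$-cycle $\gamma$ and a $\wPre$-free
$\nu$-cycle $\gamma'$ such that a $\wPre$-free path leads from the first to
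the second. Both cycles contain a modality, so we may assume that $\gamma$
starts and ends at a $\Pre$ node $a$, and $\gamma'$ at a $\Pre$ node $a'$.
Let $\pi$ be a $\wPre$-free path of positive length from $a$ to $a'$, and
let $\pi_0$ be the tree path from the root to $a$.

Drop the first node of $\gamma$, $\gamma'$ and $\pi$. Then split each of
the four paths into \emph{segments}, ending a segment after each modality.
No segment repeats a node, since every cycle contains a modality.

\smallskip\noindent\emph{The system.}
Let $\KK$ be $\KK_M$ extended with a location $p$, a rule $\delta_1$ from
$p$ to $p$ that sends a message on $b$, and a rule
$\delta_2=(p\step{\surd}q_0)$. Add a dummy rule $\delta_0$ with target $p$
and no source. Assign $\pi_0$ to $\delta_0$, $\gamma$ to $\delta_1$, $\pi$
to $\delta_2$, and $\gamma'$ to every rule of $\KK_M$. Consecutive rules
are thus assigned paths that can be concatenated.

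The system $\Sys$ has a location $(\delta,j)$ for the $j$-th segment of the
path of each rule $\delta$. It has idle rules from $(\delta,j)$ to
$(\delta,j+1)$. For every rule $\delta'$ that leaves the target of
$\delta$, it also has a rule from the last location $(\delta,j)$ to
$(\delta',1)$, with the test and operation of $\delta'$. The runs of $\Sys$
from $(\delta_0,1)$ are those of $\KK$ from $p$, with idle steps inserted.
Losses during idle steps add nothing, as successive losses can be merged.

\smallskip\noindent\emph{The instance.}
The regions $P_i$ are unions of locations. Suppose that a Boolean node lies
on the segment of $(\delta,j)$ and is followed there by its $i$-th
argument. If the node is a $\cup$, put $(\delta,j)$ in $P_i$ but not in
$P_{3-i}$. If it is a $\cap$, put $(\delta,j)$ in $P_{3-i}$ but not in
$P_i$. All other choices are arbitrary. At location $(\delta,j)$, each
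rewritten node on the segment now has the value of the next node on the
segment. So we may assume that a play at this location follows the segment
up to its final modality.

Start at the root, in location $(\delta_0,1)$ with empty channels. Before
the end of $\pi_0$, each configuration has exactly one successor, so it
does not matter who owns the modalities. From $a$ onwards all modalities
are $\Pre$, and Eve chooses a run of $\KK$. She loses if the run ends in a
deadlock. She also loses if it fires $\delta_1$ forever, since the play
then repeats $\gamma$. In the remaining case the run ends with an infinite
run of $\KK_M$, the play repeats $\gamma'$, and she wins. By
Lemma~\ref{lem-mayr}, Eve wins iff $M$ halts. This proves (a).

\smallskip
For (b), take a $\wPre$-free $\nu$-cycle $\gamma'$ through a $\Pre$ node
$a'$, and a $\wPre$-free path $\pi_0$ from the root to $a'$. Repeat the
construction without $p$, $\delta_1$ and $\delta_2$, giving $\delta_0$ the
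target $q_0$. The value of the instance contains some configuration with
location $(\delta_0,1)$ iff $\KK_M$ has an infinite run from some
configuration with location $q_0$. This holds iff $M$ halts. As emptiness
of regular sets is decidable, the value cannot be computed.
\qed
\end{proof}

\begin{remark}
The other hypotheses on terms cannot be dropped either. The term
$\Cd(\nu X.\Pre(X))$ fails to be shielded only because $\Cd$ is not
cofinitary. In $\KK_M$, its value contains $q_0$ with empty channels iff
$M$ halts. Without weak guardedness, $\mu X.\,V\cup\Pre_\perf(X)$ expresses
reachability with perfect channels, and its value need not be regular.
\end{remark}

\subsection{Shielded terms are more expressive than guarded terms}

In~\cite{BBS06}, several terms are made guarded by unfolding and rewriting.
No such rewriting can account for Theorem~\ref{th-main}. Consider the
shielded term
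\[
 \theta=\wPre\bigl(\nu X.\,V\cap\Pre(X)\bigr),
\]
which expresses $\forall\Next\exists\Box V$.

\begin{proposition}
\label{prop-strict}
No closed guarded term built from $V$, $\overline V$, $\emptyset$, $\Conf$,
$\cup$, $\cap$, $\Pre_\perf$, $\wPre_\perf$ and the four guards has the
same value as $\theta$ for all GLCS's and all regions $V$.
\end{proposition}
\begin{proof}
Take $V=\Conf$ and identify channel contents with $\Nat^4$. Put $r_0=q_0$,
and extend $\KK_M$ by a chain of new locations $r_1,\dots,r_m$. The only
rule from $r_{i+1}$ goes to $r_i$ and sends a message on $b$. The value of
a term at location $r_i$ does not depend on the choice of $m\geq i$. By
Lemma~\ref{lem-mayr}, $M$ halts iff $(r_i,0)\in\sem{\theta}$ for some
$i\geq1$. We show that this condition becomes decidable when $\theta$ is
replaced by a guarded term $\phi$ as in the statement.

For a node $n$ of $\phi$, let $T_i(n)\subseteq\Nat^4$ be the part of
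$\val(n)$ at location $r_i$. Call $S\subseteq\Nat^4$ \emph{$N$-saturated}
if whether $x\in S$ depends only on the numbers $\min(x_j,N)$. For fixed
$N$, the $N$-saturated sets form a finite Boolean algebra. It is closed
under $\Cu$ and $\Cd$, hence under all four guards. It is also closed under
the \emph{shift} $S\mapsto\{x\mid x+e_b\in S\}$, where $e_b$ is the unit
vector for channel $b$.

In $\KK_M$, consider the sets that are $N$-saturated at every location for
some $N$. They form an effective region algebra, since a perfect step with
emptiness tests raises $N$ by at most one. By Fact~\ref{fact-adequacy} and
the guarded case of Theorem~\ref{th-main}, we can compute all the sets
$T_0(n)$, from the root downwards, and an $N$ for which they are all
$N$-saturated.

If $n$ is a $\Pre_\perf$ or $\wPre_\perf$ node with argument $n'$, then
$T_{i+1}(n)$ is the shift of $T_i(n')$. Cut the game at these nodes. Going
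from the root downwards, we obtain each $T_{i+1}(n)$ as the value of a term
over $\Nat^4$ that uses only $\cup$, $\cap$, guards and fixpoints. Its
constants are $\emptyset$, $\Nat^4$, shifts of components of $T_i$, and
components of $T_{i+1}$ already obtained. Such a term is evaluated inside
the finite algebra of $N$-saturated sets.

So all components of all the $T_i$ are $N$-saturated, and
$T_{i+1}=\Phi(T_i)$ for a computable map $\Phi$ that does not depend on
$i$. Compute $T_1,T_2,\dots$ until a tuple repeats. This decides whether
$0\in T_i(\rt)$ for some $i\geq1$. If $\phi$ were equivalent to $\theta$,
it would decide whether $M$ halts.
\qed
\end{proof}

\section{Solving parity games on lossy channel systems}
\label{sec-games}

The games of~\cite{BBS06,ABO08} have strictly alternating turns, and either
both players or a fixed player can lose messages. We allow any order of
turns, and let each rule specify who controls the losses.

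An \emph{LCS parity game} is a GLCS in which each location has an owner,
$A$ or $B$, and a priority in $\Nat$. Each rule is \emph{$A$-lossy},
\emph{$B$-lossy} or \emph{perfect}. The owner of the current location fires
an enabled rule, and loses if there is none. If the rule is lossy, the
player it names then chooses which messages are lost. Player $A$ wins an
infinite play if the highest priority seen infinitely often is even.

The \emph{control graph} has the locations as vertices and the rules as
edges. A cycle in it is \emph{even} or \emph{odd} according to its highest
priority. A path is \emph{$A$-free} if it uses no $A$-lossy rule, and
similarly for $B$. Let $D_A$ be the set of locations from which an $A$-free
path leads to an odd $A$-free cycle. Let $D_B$ be the set of locations from
which a $B$-free path leads to an even $B$-free cycle.

\begin{theorem}[Decidability of LCS parity games]
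\label{th-games}
Consider LCS parity games in which every cycle of the control graph
contains a lossy rule.
\begin{enumerate}
\item The winning region of $A$ is regular and computable in the limit.
\item If no even $A$-free cycle meets $D_A$ and no odd $B$-free cycle meets
  $D_B$, the winner from a given configuration is decidable.
\item If, moreover, $q\notin D_A\cup D_B$, the set of channel contents with
  which $A$ wins from $q$ is computable.
\end{enumerate}
\end{theorem}
\begin{proof}
We unravel the control graph into a term in the standard way. Fix a linear
order $\prec$ on locations that refines the order of priorities. For a
location $q$ and a set $S$ of locations, put $t(q,S)=X_q$ if $q\in S$.
Otherwise, let $S'=\{q\}\cup\{p\in S\mid q\prec p\}$ and put
\[
 t(q,S)=
 \begin{cases}
  \eta X_q.\ \bigcup_{\delta:q\to q'}\Pre_\perf[\delta]\bigl(g_\delta(t(q',S'))\bigr)
     &\text{if $A$ owns $q$,}\\[2pt]
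  \eta X_q.\ \bigcap_{\delta:q\to q'}\wPre_\perf[\delta]\bigl(g_\delta(t(q',S'))\bigr)
     &\text{if $B$ owns $q$.}
 \end{cases}
\]
Here $\eta$ is $\nu$ if $q$ has even priority and $\mu$ otherwise. The
operator $g_\delta$ is $\Cu$ for an $A$-lossy rule, $\Kd$ for a $B$-lossy
rule, and absent for a perfect rule. The recursion ends because $S'$
exceeds $S$ when sets are read as binary numbers. Bound variables are then
renamed apart.

Paths in the graph of $t(q,\emptyset)$ project to paths in the control
graph. Every binder strictly between the binder of $X_p$ and an occurrence
of $X_p$ belongs to a location $\prec p$. If a binder lies on a cycle and
is not its top, the cycle leaves the subtree of that binder by a back edge
to a proper ancestor, whose location is therefore larger. By induction, the
top of a cycle belongs to the largest location on it. So $\mu$-cycles
project to odd cycles and $\nu$-cycles to even ones.

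It follows that the ordinary evaluation game for $t(q,\emptyset)$, started
at location $q$, is the parity game itself with Eve as $A$. The term is
weakly guarded by the assumption on cycles, and its operators are local.
Between binders, $\uparrow$-free paths project to $A$-free paths and
$\downarrow$-free paths to $B$-free paths. Hence the term is tame under the
hypothesis of part~2, and shielded under that of part~3. Apply
Theorem~\ref{th-main} for each location $q$.
\qed
\end{proof}

Suppose that each player controls the losses after their own moves. If
turns alternate strictly, then $D_A=D_B=\emptyset$, and we are in the
guarded case. Without alternation, part~2 applies for instance when every
cycle consisting of one player's moves has that player's parity. The
priorities of all other cycles are unrestricted.

\section{Conclusion}

Over a WQO, fixpoints guarded in the wrong direction can be nested and
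alternated with correctly guarded ones. In an effective region algebra with
finite sets, membership stays decidable for tame terms, and the value stays
computable for shielded terms. Both results rest on the fact that a winning
strategy needs only finitely many moves at each guard its player controls.

On lossy channel systems with tests, Theorem~\ref{th-dichotomy} shows that
no further shape of modal formula can be added. It classifies shapes and
not individual formulas: a particular formula that is not tame may still be
decidable, for instance because it is equivalent to a tame one. We leave
open whether that is the only possible reason. We have also not determined
the complexity of model checking tame terms.

\end{document}
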